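# Single-State Resets and Base Linear Scaled Graphs: The Role of Critical Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a reset multiplies the whole state by a factor in $[-1,1]$, the scaled graph stays inside the patched scaled graph of the base linear system for every reset law. We ask which *individual* states can be reset with the same guarantee. Consider a stable, minimal, single-input single-output system of order $m$ with transfer function $H$. Assume that its patched graph is not a disk and that no two critical points of $H$ are opposite. We prove that the transfer functions into and out of the reset state must multiply to $-H'/m$, which leaves at most $\binom{2m-2}{m-1}$ choices. Under a further nondegeneracy condition, this identity and a gain-balance condition are necessary and sufficient for some nontrivial reset factor to keep the guarantee. For prime $m$, the first two assumptions imply that all states can be reset separately exactly for chains of identical first-order sections. Every stable second-order transfer function has a realization whose two states can be reset separately.

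## I. Introduction

Resetting a controller state can give transient responses that no linear time-invariant (LTI) controller achieves [1]. Many practical designs reset a single state. Examples are a first-order reset element (FORE) in series with a lead filter [2] and a second-order filter with one reset state [3]. Such a controller is not determined by its transfer function, because the effect of the reset depends on the realization.

Scaled graphs (SGs) [4]–[6] provide Nyquist-like stability tests for nonlinear loops, and SGs of reset systems can be bounded by linear matrix inequalities (LMIs) [7], [8]. De Groot, Heemels and van den Eijnden [9] proved that a reset $x^+=\alpha x$ with $|\alpha|\le1$ keeps the SG inside the *patched* SG of the base linear system (BLS), that is, the SG with its holes filled. This holds for every reset law. For other reset maps they give a sufficient family of LMIs, in which a partial reset structure may be imposed. Earlier conditions that cover partial resets concern one storage or Lyapunov function [10], [11].

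For one quadratic storage function there is no obstruction: in coordinates that make it a sum of squares, every state can be reset. An SG, however, usually encodes a continuum of dissipation inequalities, and the reset must respect all of them. This raises a question that the works above do not address. *Given a transfer function, which state, in which realization, can be reset without leaving the base linear SG?*

We answer it in terms of the critical points of a stable single-input single-output transfer function $H$ of order $m$. Suppose that the patched SG is not a disk and that no two critical points are opposite. First, we show that in a minimal realization the reset state must come from a real factorization of $H'$. This restriction concerns the SG itself, so no choice of storage functions can avoid it. Second, under a nondegeneracy condition, we characterize the factorizations that work for reset factors close to one, and we give a sufficient frequency-domain test for stronger resets. Third, for prime $m$ we determine all systems whose states can all be reset separately. For $m=2$ we show, with no extra assumption, that such a realization exists.

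## II. Background and preliminaries

We write $\mathbb S^2$ for the real symmetric $2\times2$ matrices. For $\Pi=(\pi_{ik})\in\mathbb S^2$ and $y,u\in\mathbb C$, let
$$\Pi(y,u)=\pi_{11}|y|^2+2\pi_{12}\operatorname{Re}(y\bar u)+\pi_{22}|u|^2,\qquad \Pi(z)=\Pi(z,1).$$

Throughout, $H(s)=C(sI-A)^{-1}B+D=n(s)/d(s)$ is real and scalar, with $n,d$ coprime, $d$ monic of degree $m\ge2$, and $A$ Hurwitz. The realization is minimal unless stated otherwise. Put
$$w=nd'-n'd=-d^2H'.$$
The *critical points* of $H$ are the zeros of $w$, together with $\infty$ counted $2m-2-\deg w$ times. A critical point of multiplicity $k-1$ has *local degree* $k\le m$.

### A. Reset systems and scaled graphs

Given $R\in\mathbb R^{m\times m}$ and a dwell time $\delta>0$, consider
$$\mathcal R:\quad \dot x=Ax+Bu,\quad x(t_k^+)=Rx(t_k^-),\quad y=Cx+Du,\quad x(0)=0.\tag{1}$$
We allow every finite or infinite sequence of reset times with $t_1\ge\delta$ and $t_{k+1}-t_k\ge\delta$. This is the model of [9] with trigger matrix $M=0$. Any other reset law with the same dwell time selects a subset of these trajectories.

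The soft graph $\mathrm{SG}(\mathcal R)$ consists of all $z\in\mathbb C$ with
$$\operatorname{Re}z=\langle u,y\rangle/\|u\|^2,\qquad |z|=\|y\|/\|u\|$$
for some trajectory with $u,y\in\mathcal L_2$ and $u\ne0$. The hard graph $\mathrm{SG}_e(\mathcal R)$ is defined in the same way on the intervals $[0,T]$, $T>0$. In both cases $\Pi(z)\|u\|^2=\int\Pi(y,u)\,dt$.

Following [9], let $\mathcal P=\operatorname{patch}(\overline{\mathrm{SG}}(H))$ be the closed SG of the BLS together with the bounded components of its complement.

**Definition 1.** The reset $R$ *inherits* with dwell time $\delta$ if $\mathrm{SG}(\mathcal R)\subseteq\mathcal P$ and $\mathrm{SG}_e(\mathcal R)\subseteq\mathcal P$.

### B. Supporting circles

Let $\mathcal N=\{H(j\omega):\omega\in\mathbb R\cup\{\infty\}\}$, and let $p_0,p_1$ be its smallest and largest real points. Let $\Delta$ be the closed disk with diameter $[p_0,p_1]$.

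We call $\Pi\ne0$ *supporting* if $\Pi\ge0$ on $\mathcal P$ and $\Pi$ vanishes at a non-real point of $\mathcal P$. Such a matrix is indefinite. We associate with it
$$r=\sqrt{-\det\Pi},\qquad L=\pi_{11}H(j\omega)+\pi_{12},\qquad S=\Pi(H(j\omega)),$$
which satisfy
$$\pi_{11}S=|L|^2-r^2.\tag{2}$$
The zeros $\omega\in[0,\infty]$ of $S$ are the *contact frequencies* of $\Pi$.

**Lemma 1.**

- (a) We have $p_0<p_1$, $\Delta\subseteq\mathcal P$, and $H(s)\in\mathcal P$ for $\operatorname{Re}s\ge0$ and for $s=\infty$. The set $\mathcal P$ is a disk if and only if $\mathcal N\subseteq\Delta$.
- (b) For each $z\notin\mathcal P$, some supporting $\Pi$ has $\Pi(z)<0$.
- (c) Suppose $\mathcal P$ is not a disk. Then every supporting $\Pi$ vanishes at a non-real point of $\mathcal N$ and has $S\not\equiv0$. Infinitely many frequencies are contact frequencies of some supporting $\Pi$.

The proof is in the Appendix. The next lemma passes from soft to hard inequalities; see [12] for a related equivalence.

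**Lemma 2.** A reset inherits if and only if $\int_0^\infty\Pi(y,u)\,dt\ge0$ for every supporting $\Pi$ and every trajectory with $u\in\mathcal L_2$ and finitely many resets.

*Proof.* Necessity is immediate. For sufficiency, take any trajectory on $[0,T]$, a supporting $\Pi$, and a real $\lambda$ with $\Pi(\lambda)<0$. By Lemma 1(a), $\lambda\ne D$ and $H-\lambda$ has no zero in $\operatorname{Re}s\ge0$. Hence the feedback $u=Cx/(\lambda-D)$ is stabilizing, and it gives $y=\lambda u$.

Apply this feedback after $T$, without further resets. Then $\int_0^T\Pi(y,u)\,dt\ge\int_0^\infty\Pi(y,u)\,dt\ge0$. Lemma 1(b) gives the hard inclusion. Since $\mathcal P$ is compact, letting $T\to\infty$ gives the soft one. ∎

If $\mathcal P$ is a disk $|z-\lambda|\le r$, the bounded real lemma gives $P\succ0$ with $\frac d{dt}x^\top Px\le r^2u^2-(y-\lambda u)^2$. In coordinates with $P=I$, every diagonal $R$ with entries in $[-1,1]$ then inherits. We therefore focus on the case where $\mathcal P$ is not a disk.

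## III. SGs and single-state resets

A *single-state reset* is a map
$$R=I-(1-\alpha)bc^\top,\qquad c^\top b=1,\tag{3}$$
which equals $\operatorname{diag}(\alpha,1,\dots,1)$ in suitable coordinates. Define
$$\varphi=c^\top(sI-A)^{-1}B,\qquad \psi=C(sI-A)^{-1}b,\qquad \chi=c^\top(sI-A)^{-1}b.$$
Thus $\varphi$ maps the input to the reset state, and $\psi$ maps a jump of that state to the output.

### A. A necessary condition

**Assumption 1.** We have $\deg w\ge2m-3$, and $w$ has no factor $s^2-a$ with $a\in\mathbb C$.

Equivalently, no two critical points, listed with multiplicity, are negatives of each other (with $-\infty=\infty$).

**Theorem 1.** Suppose $\mathcal P$ is not a disk, and (3) inherits for some $\alpha\ne1$ and some $\delta>0$. Then $\varphi\psi/H'$ is an even function of $s$, even if the realization is not minimal. If the realization is minimal and Assumption 1 holds, then
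$$\varphi\psi=-H'/m.\tag{4}$$

The proof is in the Appendix. It uses trajectories with only one reset, so a longer dwell time does not help. The constant $1/m$ comes from the following identity.

**Lemma 3.** Let $b,c\in\mathbb R^m$ satisfy $\varphi\psi=-\mu H'$ with $\mu$ constant. Then $\chi=\mu d'/d$, and in particular $c^\top b=m\mu$.

*Proof.* Put $E=bc^\top-\mu I$ and $X_k=(sI-A+kBC)^{-1}$. The hypothesis reads $CX_0EX_0B=0$. Since $CX_k$ and $X_kB$ are scalar multiples of $CX_0$ and $X_0B$, also $CX_kEX_kB=0$.

A multiple eigenvalue of $A-kBC$ is a zero of $w$, so for all but finitely many $k$ its eigenvalues $a_i$ are simple. In an eigenbasis, the coefficient of $(s-a_i)^{-2}$ in $CX_kEX_kB$ is $C_iE_{ii}B_i$. Minimality gives $E_{ii}=0$, so $\operatorname{tr}(X_kE)=0$. Letting $k\to0$ yields $\chi=\mu\operatorname{tr}X_0=\mu d'/d$. ∎

By minimality, real polynomials $f,g$ of degree at most $m-1$ determine unique vectors $c,b$ with $\varphi=f/d$ and $\psi=g/d$. By Lemma 3, the projectors $bc^\top$ satisfying (4) therefore correspond exactly to the real factorizations
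$$w=mfg,\qquad \deg f,\ \deg g\le m-1,\tag{5}$$
up to moving a constant from $f$ to $g$. Each factorization splits the $2m-2$ critical points into two halves, so there are at most $\binom{2m-2}{m-1}$ candidates.

Theorem 1 also restricts the usual series architecture, without Assumption 1.

**Corollary 1.** Let $H=G_2\frac1{s+a}G_1$ be implemented in series, with $a>0$ and $G_1,G_2$ stable and proper. Suppose $H$ has no zeros in $\operatorname{Re}s>0$ and $\mathcal P$ is not a disk. If a reset of the middle state inherits for some $\alpha\ne1$ and $\delta>0$, then $H$ is a constant multiple of $(s+a)^{-m}$.

*Proof.* Here $\varphi\psi=H/(s+a)$, so $(s+a)H'/H$ is even. A zero or pole $s_0\ne-a$ of $H$, of signed order $k$, gives this function a pole with residue $k(a+s_0)$. Evenness gives a pole at $-s_0$ with residue $-k(a+s_0)$. Both points lie in $\operatorname{Re}s\le0$, so $-s_0=\bar s_0$, where the residue is $k(a-s_0)$. This forces $a=0$, a contradiction. ∎

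### B. An exact criterion

For a supporting $\Pi$ and $\tau>0$, define on the imaginary axis
$$F_{\Pi,\tau}=\frac2m\Big(S\operatorname{Re}\frac{d'}d+\operatorname{Re}(H'\bar L)\Big)-r\Big(\tau|\varphi|^2+\frac{|\psi|^2}\tau\Big).$$

**Lemma 4.** Suppose $\mathcal P$ is not a disk and (4) holds. Then
$$F_{\Pi,\tau}\ge-r\big(\tau^{1/2}|\varphi|-\tau^{-1/2}|\psi|\big)^2.\tag{6}$$
Moreover, let $\kappa\ge0$ be such that every supporting $\Pi$ admits a $\tau>0$ with
$$F_{\Pi,\tau}(\omega)+\frac{2\kappa S(\omega)}{1+\omega^2}\ge0\quad\text{for all }\omega.\tag{7}$$
Then (3) inherits for all $\delta>0$ and $\alpha\in[-1,1]$ satisfying
$$\kappa\coth(\delta/2)\,(1-\alpha)\le1+\alpha.\tag{8}$$

For example, if $|\psi/\varphi|$ is constant on the imaginary axis, then $\kappa=0$ works and every $\alpha\in[-1,1]$ is allowed.

To obtain a finite $\kappa$ more generally, we exclude degenerate contacts. Regard $S$ as a smooth function of $\nu=\omega^2/(1+\omega^2)\in[0,1]$. Let $\mathcal C$ be the closure of the set of supporting matrices of unit Frobenius norm.

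**Assumption 2.** Neither $0$ nor $\infty$ is a critical point. For every $\Pi\in\mathcal C$, the zeros of $S$ in $\nu\in[0,1]$ have multiplicity at most two, and no two of them give equal or complex conjugate values of $H$.

**Theorem 2.** Suppose $\mathcal P$ is not a disk and Assumptions 1 and 2 hold. For a rank-one projector $bc^\top$, the following are equivalent.

- (i) The reset (3) inherits for some $\alpha\ne1$ and some $\delta>0$.
- (ii) Identity (4) holds, and for each supporting $\Pi$ the ratio $|\psi/\varphi|$ has the same value at all contact frequencies of $\Pi$.
- (iii) There is a $\kappa\ge0$ such that (3) inherits for all $\delta>0$ and $\alpha\in[-1,1]$ satisfying (8).

The proofs of Lemma 4 and Theorem 2 are in the Appendix. Three remarks help to interpret the result.

1. The balance condition in (ii) is void unless a supporting circle has two contact frequencies.
2. For every dwell time, (8) allows an interval $[\alpha_0,1]$ with $\alpha_0<1$. We do not claim that this interval is the largest possible.
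3. Inheritance is a guarantee for all reset laws. When it fails, a particular state-triggered law may still keep the SG inside $\mathcal P$.

## IV. Separate resets and design

### A. Resetting all states separately

We call $H$ a *chain* if $n,d\in\operatorname{span}\{h_0^m,h_1^m\}$ for linearly independent real polynomials $h_0,h_1$ of degree at most one. Equivalently, $H$ has exactly two distinct critical points, both in $\mathbb R\cup\{\infty\}$. Indeed, both then have local degree $m$, so the member of $\operatorname{span}\{n,d\}$ that vanishes at either one is a multiple of an $m$th power.

With $d(\frac d{dt})\ell=u$, the *chain realization* has states
$$x_i=\big(h_1^{i-1}h_0^{m-i}\big)\big(\tfrac d{dt}\big)\ell,\qquad i=1,\dots,m.$$
It is a cascade of $m$ identical sections $h_1/h_0$ whose two ends are coupled statically to $u$ and $y$.

**Theorem 3.** In the chain realization of a chain, every diagonal $R$ with entries in $[-1,1]$ inherits for every $\delta>0$. The matrix $R$ may also change from one reset to the next.

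The proof, in the Appendix, combines Walsh's coincidence theorem [13] with the angle argument behind the SG product rule [4], [5]. It is related to the diagonal stability of cyclic systems [14]. The converse depends on the arithmetic of $m$.

**Theorem 4.** Suppose $\mathcal P$ is not a disk and Assumption 1 holds. Consider a minimal realization in which, for each $i$, resetting $x_i$ alone inherits for some $\alpha_i\ne1$ and $\delta_i>0$. Then the local degree of every finite critical point divides $m$. If $m$ is prime, $H$ is a chain and the realization is its chain realization, up to ordering and scaling of the states.

*Proof.* Let $\varphi_i,\psi_i$ belong to the $i$th coordinate. The resolvent identity gives $H(t)-H(s)=(s-t)\sum_i\psi_i(s)\varphi_i(t)$. By (4),
$$\frac{H(t)-H(s)}{(t-s)H'(s)}=\frac1m\sum_{i=1}^m\frac{\varphi_i(t)}{\varphi_i(s)}.$$
Let $z$ have local degree $k$, and let $o_i\in\mathbb Z$ be the order of $\varphi_i$ at $z$. Put $s=z+\varepsilon$ and $t=z+\rho\varepsilon$, and let $\varepsilon\to0$. This gives
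$$\frac{\rho^{e}}k\,(1+\rho+\dots+\rho^{k-1})=\frac1m\sum_i\rho^{o_i},$$
where $e=-k$ if $z$ is a pole and $e=0$ otherwise. Comparing coefficients shows that $m/k$ is an integer.

If $m$ is prime, every zero of $w$ has multiplicity $m-1$. As $\deg w\ge2m-3$, we get $w\propto(h_0h_1)^{m-1}$ for independent, possibly complex, $h_0,h_1$ of degree at most one. By (5), each $f_i=d\varphi_i$ is a multiple of some $h_1^kh_0^{m-1-k}$. Controllability makes the $f_i$ independent, so each $k=0,\dots,m-1$ occurs once. Since the $f_i$ are real, the cases $k=0$ and $k=m-1$ show that $h_0,h_1$ can be taken real. Finally, $x_i=f_i(\frac d{dt})\ell$. ∎

**Corollary 2.** Every stable second-order transfer function has a minimal realization in which all diagonal $R$ with entries in $[-1,1]$ inherit for every $\delta>0$. If $\mathcal P$ is not a disk, the two coordinate projectors of this realization are the only ones for which (3) can inherit with $\alpha\ne1$.

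*Proof.* The disk case was treated in Section II, so suppose $\mathcal N\not\subseteq\Delta$. There are two distinct critical points.

If they were non-real, $H$ would have no local extremum on $\mathbb R\cup\{\infty\}$. It would then have two distinct real poles with residues of equal sign. Each partial fraction traces a circle through $0$, so $\mathcal N$ would lie in the disk with diameter $[D,H(0)]$, which is excluded. Thus $H$ is a chain, and Theorem 3 applies.

If the critical points were $\pm z$, then $H$ would be a real Möbius function of $((s-z)/(s+z))^2$. This gives $\mathcal N=\partial\Delta$, which is also excluded. Hence Assumption 1 holds, and (5) has exactly two solutions. ∎

### B. Design for stability

The feedback test [9, Theorem 3] uses admissibility of the reset only through the inclusion $\mathrm{SG}(\mathcal R)\subseteq\mathcal P$. It therefore applies to every inheriting reset. When $\mathcal P$ is not a disk, this suggests the following procedure.

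**Step 1:** Shape $H$ so that it passes the separation test of [9].

**Step 2:** List the real factorizations (5). Under Assumption 1, no other single-state reset of a minimal realization can inherit.

**Step 3:** Certify a range of $\alpha$ by Theorem 3 or Lemma 4. The reset law can then be chosen for performance, subject to well-posedness.

## V. Examples

**Second order.** The controller in [9] has $H=0.1+0.055/(s^2+s+1)$, with critical points $-1/2$ and $\infty$. Since $H(j)\notin\Delta$, the set $\mathcal P$ is not a disk. With $\ddot\ell+\dot\ell+\ell=u$, the chain states are $\ell$ and $\dot\ell+\ell/2$. If $\ell$ is left unchanged, the velocity reset $\dot\ell^+=-\ell/2$ inherits, whereas $\dot\ell^+=0$ does not.

**Third order.** Let $H=(s+2)^2/(s+1)^3$. Then $w=(s+1)^2(s+2)(s+4)$, so Assumption 1 holds. With $\sigma=\omega^2$,
$$|n|^2=(\sigma+4)^2,\qquad |d|^2=(\sigma+1)^3,\qquad n\bar d=4-\sigma-\sigma^2-j\omega(\sigma^2+5\sigma+8).$$
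Hence $[p_0,p_1]=[0,4]$. Since $\operatorname{Re}H<0$ at high frequencies, $\mathcal P$ is not a disk.

By Lemma 1(c), each supporting circle is tangent to $\mathcal N$ at some $\sigma=q\in(0,\infty)$. This determines it up to scale:
$$\pi_{11}=(q+1)^2(q^2-13),\quad 2\pi_{12}=(q+1)^2(q+4)(q+10),\quad \pi_{22}=(q+4)(7q+12).$$
Expansion gives $|d|^2S=(\sigma-q)^2(\pi_{22}\sigma+20q^2+96q+91)$. There is exactly one contact, of multiplicity two, also in the normalized limits $q\to0$ and $q\to\infty$. Theorem 2 therefore applies, and exactly four projectors admit an inheriting reset.

For $f=(s+1)^2$, with $\tau=|\psi/\varphi|$ evaluated at the contact, one finds
$$|d|^2F_{\Pi,\tau}=\tfrac16(q+1)(31q+136)(\sigma-q)^2\ge0.$$
So $\kappa=0$ works, and the realization
$$\dot\xi=-\xi+u,\qquad \xi^+=\alpha\xi,\qquad y=\frac{s+2}{3(s+1)^2}\big[(s+4)\xi+2u\big]$$
inherits for all $\alpha\in[-1,1]$ and $\delta>0$. The same FORE in series with $(s+2)^2/(s+1)^2$ has the same transfer function, but by Corollary 1 it inherits for no $\alpha\ne1$.

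**Fourth order.** Let $H=\frac1{s+1}+\frac1{s+2}+\frac2{6s^2+s+6}$. Then $\operatorname{Im}H(j\omega)<0$ for $\omega>0$, and $|H(j)|>2>H(0)$, so $\mathcal P$ is not a disk. The polynomial
$$36w=72s^6+264s^5+544s^4+846s^3+823s^2+396s+188$$
has coprime even and odd parts, so Assumption 1 holds. The real poles are simple, and elsewhere on $\mathbb R$ we have $-H'(s)\ge(\frac12-\frac{48}{121})/(1+s^2)>0$. Thus $w$ has no real zero and no real cubic factor. No minimal realization has an inheriting single-state reset with $\alpha\ne1$.

## VI. Conclusions

Whether a partial reset inherits the base linear SG depends on the realization. Outside the disk case and under Assumption 1, a single reset state of a minimal realization must split the critical points of $H$ into two halves. Under Assumption 2, a balance condition decides which splittings work. Second-order systems can always be realized so that both states can be reset. The exact range of reset factors, the classification of separate resets in composite order, and multivariable systems remain open.

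## Appendix

### A. Proof of Lemma 1

The map $\iota(z)=(\operatorname{Re}z,|z|^2)$ identifies conjugate points. It maps the closed upper half-plane homeomorphically onto the convex region $\mathcal E$ above the parabola $\iota(\mathbb R)$. The functions $\Pi(z)$ are exactly the affine functions of $\iota(z)$. By Parseval's identity, $\overline{\mathrm{SG}}(H)=\iota^{-1}(K)$ with $K=\operatorname{conv}\iota(\mathcal N)$; see [5], [15].

(a) The set $K$ contains the chord $\iota(\partial\Delta)$, so $\Delta\subseteq\mathcal P$. The union $K'=K\cup\iota(\Delta)$ is convex, because a segment in $\mathcal E$ can cross the line of this chord only within the chord. Thus $K'=\operatorname{conv}\iota(\mathcal N\cup[p_0,p_1])$, and $K'$ meets the parabola in $\iota([p_0,p_1])$.

A point of $\mathcal E\setminus K'$ lies in a half-plane that misses $K'$. Within that half-plane it can be joined to the parabola, and then along the parabola to infinity. Hence
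$$\mathcal P=\iota^{-1}(K').$$
In particular $\mathcal P\cap\mathbb R=[p_0,p_1]$, and $\mathcal P$ is a disk exactly when $\mathcal N\subseteq\Delta$.

The Nyquist curve has winding number zero about each $z\notin\mathcal P$, so $H\ne z$ in $\operatorname{Re}s\ge0$. Since $H$ is nonconstant on $(0,\infty)$, we get $p_0<p_1$.

(b) Join $\iota(z)$ to an interior point of $K'$. The segment crosses $\partial K'$ at an interior point of $\mathcal E$. A supporting line of $K'$ there gives the required $\Pi$.

(c) The set $\iota(\mathcal N)$ contains three non-collinear points, so $S\not\equiv0$. A zero of a supporting $\Pi$ in $K'$ is a convex combination of zeros in $\iota(\mathcal N\cup[p_0,p_1])$. None of these comes from $(p_0,p_1)$, since $\Pi$ changes sign at its real zeros. If only $p_0$ and $p_1$ occurred, we would have $\mathcal P=\Delta$. So $\Pi$ vanishes at a non-real point of $\mathcal N$.

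For real $\lambda$ near $(p_0+p_1)/2$, the smallest disk about $\lambda$ that contains $\mathcal N$ touches it at a non-real point $H(j\omega_\lambda)$, and so defines a supporting $\Pi$. Here $H'(j\omega_\lambda)\ne0$. Otherwise the image of the closed right half-plane would leave this point in every direction, contrary to (a). The normal to the curve at this point meets the real axis only at $\lambda$. Thus $\lambda\mapsto\omega_\lambda$ is injective. ∎

### B. Proof of Theorem 1

Fix a supporting $\Pi$ and put $\varepsilon=1-\alpha\ne0$. After a time shift, consider one reset at $t=0$ and an input $u\in\mathcal L_2(\mathbb R)$ that vanishes before some time. Define
$$\xi=\frac1{2\pi}\int\varphi\hat u\,d\omega,\qquad \eta=\frac1{2\pi}\int\bar\psi L\hat u\,d\omega .$$
Then $\xi=c^\top x(0^-)$ and $\hat y=H\hat u-\varepsilon\xi\psi$. Inheritance gives
$$\frac1{2\pi}\int S|\hat u|^2d\omega-2\varepsilon\xi\eta+\varepsilon^2\pi_{11}\|\psi\|_2^2\,\xi^2\ge0.\tag{9}$$
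All terms are continuous in $u$, so (9) holds for every real $u\in\mathcal L_2(\mathbb R)$.

Let $\omega_0<\infty$ be a contact frequency and $\beta\in\mathbb C$. Take
$$\hat u=\frac\pi h\big(\beta\,\mathbf 1_{|\omega-\omega_0|<h/2}+\bar\beta\,\mathbf 1_{|\omega+\omega_0|<h/2}\big),\qquad h\to0.$$
Since $S\ge0$ vanishes to at least second order at $\pm\omega_0$, the first term of (9) is $O(h)$. Meanwhile $\xi\to\operatorname{Re}(\beta\varphi)$ and $\eta\to\operatorname{Re}(\beta\bar\psi L)$, evaluated at $j\omega_0$.

For a contact at $\infty$, take $\hat u=(\pi\beta/h)\,j\omega\,\mathbf 1_{h<|\omega|<2h}$ with $\beta$ real and $h\to\infty$. As $S=O(\omega^{-2})$, the first term is $O(1/h)$, while $\xi\to\beta c^\top B$ and $\eta\to-\beta\,Cb\,L(\infty)$.

Now add such inputs over all contact frequencies of $\Pi$. Their spectra are eventually disjoint. In the limit, $\xi$ and $\eta$ are real-linear functions of the amplitudes, and
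$$-2\varepsilon\xi\eta+\varepsilon^2\pi_{11}\|\psi\|_2^2\,\xi^2\ge0 .$$
If $\xi\not\equiv0$, then $\varepsilon\eta$ is bounded above on the hyperplane $\xi=1$. This forces $\eta=-\gamma\xi$ for some real $\gamma$. Consequently,
$$\bar\psi L=-\gamma\varphi\ \text{ at finite contacts},\qquad Cb\,L(\infty)=\gamma\,c^\top B\ \text{ at a contact at }\infty.\tag{10}$$

At every finite contact frequency, $\varphi\psi\bar L$ is therefore real; this is trivial where $\varphi=0$. So is $H'\bar L$, because $0=dS/d\omega=-2\operatorname{Im}(H'\bar L)$. Also $|L|=r>0$ by (2). By Lemma 1(c), the real rational function $\mu=-\varphi\psi/H'$ is thus real at infinitely many points $j\omega$. Hence $\mu(s)=\mu(-s)$. Minimality has not been used.

Write $\mu=fg/w=N(s^2)/Q(s^2)$ in lowest terms, with $f=d\varphi$ and $g=d\psi$. For a minimal realization, $f$ and $g$ are nonzero polynomials of degree at most $m-1$. Then $Q(s^2)$ divides $w$, so $Q$ is constant under Assumption 1. Moreover $\deg(fg)-\deg w\le1$, so $N$ is constant. Lemma 3 gives $\mu=1/m$. ∎

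### C. Proof of Lemma 4

**Inequality (6).** We use the argument behind Laguerre's theorem on polar derivatives [13, Ch. 3]. Let $\Pi(z)=0$. Then $z$ is not interior to $\mathcal P$. By Lemma 1(a) and the open mapping theorem, $n-zd$ has no zeros in $\operatorname{Re}s>0$. Its logarithmic derivative therefore satisfies
$$\operatorname{Re}\frac{d'}d+\operatorname{Re}\frac{H'}{H-z}\ge0$$
at each $j\omega$ with $S>0$.

For $\zeta=1/(H-z)$, identity (2) turns $\Pi(z)=0$ into $|\zeta-\bar L/S|=r/S$. Taking the infimum over this circle gives
$$S\operatorname{Re}(d'/d)+\operatorname{Re}(H'\bar L)\ge r|H'|.$$
This extends to all $\omega$ by continuity. Since $|H'|=m|\varphi\psi|$, (6) follows.

**Inheritance.** We represent the resets by impulses, as in [16], and use an integral quadratic constraint [17]. By Lemma 2, it suffices to take $u\in\mathcal L_2$ and finitely many resets. Put
$$\xi_k=c^\top x(t_k^-),\qquad a_k=-(1-\alpha)\xi_k,\qquad \hat a=\sum_ka_ke^{-j\omega t_k}.$$
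Then $\hat y=H\hat u+\psi\hat a$.

The functions $\varphi\hat u$ and $\operatorname{Re}\chi$ are integrable, and $\operatorname{Re}\chi$ is the Fourier transform of $\frac12c^\top e^{A|t|}b$. Fourier inversion gives
$$I_1:=\frac1{2\pi}\int\operatorname{Re}\big(\bar{\hat a}(\varphi\hat u+\chi\hat a)\big)d\omega=\sum_ka_k\Big(\xi_k+\frac{a_k}2\Big)=-\frac{1-\alpha^2}2\sum_k\xi_k^2 .$$
The dwell time gives
$$I_2:=\frac1{2\pi}\int\frac{|\hat a|^2}{1+\omega^2}d\omega=\frac12\sum_{k,l}a_ka_le^{-|t_k-t_l|}\le\frac{(1-\alpha)^2}2\coth\frac\delta2\,\sum_k\xi_k^2 .$$
Thus (8) implies $I_1+\kappa I_2\le0$.

Fix a supporting $\Pi$ and put $\gamma=r\tau$. The quantity $\int\Pi(y,u)\,dt+2\gamma(I_1+\kappa I_2)$ is the frequency integral of the Hermitian form in $(\hat u,\hat a)$ with matrix
$$\begin{bmatrix}S&\bar X\\X&Y\end{bmatrix},\qquad X=\bar\psi L+\gamma\varphi,\qquad Y=\pi_{11}|\psi|^2+2\gamma\Big(\operatorname{Re}\chi+\frac\kappa{1+\omega^2}\Big).$$
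Using (2), (4), and $\chi=d'/(md)$ from Lemma 3, we obtain
$$SY-|X|^2=\gamma\Big(F_{\Pi,\tau}+\frac{2\kappa S}{1+\omega^2}\Big)\ge0.$$
Since $S>0$ almost everywhere, the matrix is positive semidefinite almost everywhere. Hence $\int\Pi(y,u)\,dt\ge0$. ∎

### D. Proof of Theorem 2

Clearly (iii) implies (i). Under Assumptions 1 and 2, $w$ has degree $2m-2$ and no zeros on the imaginary axis. If (4) holds, $f$ and $g$ therefore have degree $m-1$ and no such zeros. Then $\theta=\log|\psi/\varphi|$ is a smooth function of $\nu\in[0,1]$.

If (i) holds, Theorem 1 gives (4), and (10) gives $|\psi/\varphi|=|\gamma|/r$ at all contacts of $\Pi$. This is (ii).

Assume (ii). We claim that there is a constant $C_0$ such that
$$(\theta(\nu)-\theta(\nu_0))^2\le C_0S(\nu)\tag{11}$$
for all supporting $\Pi$ of unit norm, all zeros $\nu_0$ of $S$, and all $\nu\in[0,1]$.

Otherwise there are $\Pi_k\to\Pi\in\mathcal C$, $\nu_{0k}\to\nu_0$ and $\nu_{1k}\to\nu_1$ with
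$$S_k(\nu_{0k})=0,\qquad (\theta(\nu_{1k})-\theta(\nu_{0k}))^2>kS_k(\nu_{1k}).\tag{12}$$
Then $S_k\to S$ in $C^2[0,1]$ and $S(\nu_0)=S(\nu_1)=0$. Below, $c_1$ and $c_2$ are positive constants independent of $k$, and $k$ is large.

**Case 1: $\nu_0=\nu_1$.** If this zero is simple, $|S_k'|$ is bounded below nearby. If it is double, $S_k''$ has a positive lower bound nearby, and $\nu_{0k}$ minimizes $S_k$. Either way, $S_k(\nu_{1k})\ge c_1(\nu_{1k}-\nu_{0k})^2$. Since $\theta$ is Lipschitz, this contradicts (12).

**Case 2: $\nu_0\ne\nu_1$.** By Assumption 2, $\Pi$ vanishes at two distinct points of $\iota(\mathcal N)$. Their midpoint corresponds to a non-real point of $\mathcal P$, so $\Pi$ is supporting. By (ii), $\theta(\nu_0)=\theta(\nu_1)$.

Rescale $\Pi_k$ by factors tending to one so that $\Pi_k-\Pi$ is orthogonal to $\Pi$, and put $e_k=\|\Pi_k-\Pi\|$. Only multiples of $\Pi$ vanish at both points, so $S_k(\nu_0)+S_k(\nu_1)\ge c_1e_k$. The function $S_k-S$ has Lipschitz constant at most $c_2e_k$. Hence
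$$S_k(\nu_{1k})=\sum_{i=0,1}S_k(\nu_{ik})\ge\sum_iS(\nu_{ik})+e_k\Big(c_1-c_2\sum_i|\nu_{ik}-\nu_i|\Big)\ge\sum_iS(\nu_{ik}).$$
By Assumption 2, the last sum is at least a positive constant times $\sum_i(\nu_{ik}-\nu_i)^2$. As $\theta$ is Lipschitz and $\theta(\nu_0)=\theta(\nu_1)$, this again contradicts (12). So (11) holds.

For a supporting $\Pi$ of unit norm, choose $\tau=e^{\theta(\nu_0)}$ at a contact $\nu_0$. By (6),
$$F_{\Pi,\tau}\ge-4r|\varphi\psi|\sinh^2\frac{\theta(\nu)-\theta(\nu_0)}2 .$$
The quantities $r$, $\theta$ and $(1+\omega^2)|\varphi\psi|$ are uniformly bounded. Thus (11) gives (7) with one $\kappa$ for all $\Pi$, and Lemma 4 yields (iii). ∎

### E. Proof of Theorem 3

We use the following case of Walsh's coincidence theorem [13, Sec. 3.4]. *If $\zeta_1,\dots,\zeta_m$ lie in a closed disk, a closed half-plane or the closed exterior of a disk, then $\zeta_1\cdots\zeta_m=\zeta^m$ for some $\zeta$ in the same region.*

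Between resets, the signals $v_i=(h_1^ih_0^{m-i})(\frac d{dt})\ell$ satisfy $v_i=h_1(\frac d{dt})x_i$ and $v_{i-1}=h_0(\frac d{dt})x_i$. Hence $x_i\dot x_i=\Gamma(v_i,v_{i-1})$ for one indefinite $\Gamma\in\mathbb S^2$, and $\Gamma(h_1(s),h_0(s))=\operatorname{Re}s$. Replacing $h_1$ by $-h_1$ only changes signs of states, so we may assume $\Gamma_{12}\ge0$. Resets do not increase $x_i^2$, which gives
$$\int_0^T\Gamma(v_i,v_{i-1})\,dt\ge0,\qquad i=1,\dots,m.$$

Write each $v_i$ as its norm times a unit vector of $\mathcal L_2[0,T]$. Let $\vartheta_i$ be the angle between unit vectors $i-1$ and $i$, and let $\vartheta$ be the angle between the first and the last. Since $\vartheta\le\sum_i\vartheta_i$, there are $\vartheta_i'\in[0,\vartheta_i]$ with sum $\vartheta$. Put
$$z_i=\|v_i\|\,e^{j(\vartheta_1'+\dots+\vartheta_i')}.$$
Then $\Gamma(z_i,z_{i-1})\ge0$ for all $i$, and $(z_m,z_0)$ has the same real Gram matrix as $(v_m,v_0)$.

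We claim that $(z_m,z_0)=(\beta_1^m,\beta_0^m)$ for some pair with $\Gamma(\beta_1,\beta_0)\ge0$. If no $z_i$ vanishes, apply Walsh's theorem to the ratios $z_i/z_{i-1}$.

Suppose some $z_i$ vanishes. If $z_0\ne0$, the first zero shows that $\Gamma(0,1)\ge0$. If $z_m\ne0$, the last zero shows that $\Gamma(1,0)\ge0$. This settles the case $z_0z_m=0$. Otherwise all entries of $\Gamma$ are nonnegative, and since $m\ge2$ the roots can be chosen with $\operatorname{Re}(\beta_1\bar\beta_0)\ge0$. The claim follows.

The pair $(\beta_1,\beta_0)$ is a multiple of $(h_1(s),h_0(s))$ with $\operatorname{Re}s\ge0$, or a limit of such multiples. The real matrix that maps $(h_1^m,h_0^m)$ to $(n,d)$ also maps $(v_m,v_0)$ to $(y,u)$. Thus, for every supporting $\Pi$, the integral $\int_0^T\Pi(y,u)\,dt$ is a nonnegative multiple of $\Pi(H(s))$, or a limit of such numbers. It is nonnegative by Lemma 1(a). Lemma 1(b) gives the hard inclusion, and $T\to\infty$ gives the soft one. ∎
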